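# On the remainder in the estimation of entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Morton (1993) gave conditions under which a univariate histogram estimator of $\int f\log f$ differs by $o(n^{-1/2})$ from the unobservable sample mean of $\log f$. We ask how small this remainder can be made, in any fixed dimension. Densities are classified by an order $s\in(0,1]$ of local mixed Hölder smoothness, measured relative to $f$, and an index $\gamma\in(0,1)$ governing tails, zeros and singularities. For $s\ge1/4$, and classes of sufficiently large radius, the minimax remainder is $n^{-\min\{\gamma,\,4s/(4s+1)\}+o(1)}$. One estimator attains this rate, using only histogram counts and no knowledge of $s$ or $\gamma$. A simpler estimator, computable in nearly linear time, is efficient whenever $s>1/4$ and $\gamma>1/2$. If $s<1/4$ or $\gamma<1/2$, no estimator is uniformly root-$n$ consistent.

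*Key words and phrases:* Adaptation, efficiency, entropy, heavy tails, histogram estimator, minimax rate, mixed smoothness.

## 1. Introduction

The starting point of this work is Theorem 2.2 of Hall and Morton (1993). Let $X,X_1,\dots,X_n$ be independent with $p$-variate density $f$, and put
$$I=\int f\log f,\qquad \bar I=n^{-1}\sum_{i=1}^n\log f(X_i).$$
An estimator whose *remainder* $\hat I-\bar I$ is $o_p(n^{-1/2})$ inherits the limit law of $\bar I$, and is efficient (Levit (1978)). Hall and Morton prove that $E|\hat I-\bar I|=o(n^{-1/2})$ for a histogram estimator. They require $p=1$, a positive and twice differentiable $f$ with bounded $f'/f$, and a binwidth matched to sufficiently light tails. For exponential tails, their Theorem 2.1 and recommended binwidth give a remainder of size $n^{-2/3}$, up to a logarithm.

We have three goals: to obtain their conclusion in every dimension under much weaker conditions, to dispense with the choice of binwidth, and to find the smallest possible remainder.

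Subsection 2.2 defines classes $\mathcal F(s,\gamma)$, for $0<s\le1$ and $0<\gamma<1$. Roughly speaking, each point has a surrounding box on which $f$ has mixed smoothness $s$, and the reciprocal of the probability of that box has a bounded moment of order $\gamma$. Our main result is that, if $s\ge1/4$ and the bound on this moment is large enough, then
$$\inf_{\tilde I}\ \sup_{f\in\mathcal F(s,\gamma)}E|\tilde I-\bar I|=n^{-\min\{\gamma,\;4s/(4s+1)\}+o(1)}.\tag{1.1}$$
The exponent does not depend on $p$. A single estimator attains it, in root mean square, for all these $s$ and $\gamma$.

For densities bounded away from zero on a compact support, the threshold for efficiency is isotropic smoothness $\beta=p/4$ (Birgé and Massart (1995), Laurent (1996)). For unbounded support, Berrett, Samworth and Yuan (2019) obtain remainder $o(n^{-1/2})$ from weighted nearest neighbours, given relative smoothness $\beta>p/2$ and a moment of order exceeding $p$. Berrett and Samworth (2023) admit more general zeros, still with $\beta>p/2$. Delattre and Fournier (2017) prove central limit theorems with inflated variance, and El Haje Hussein and Golubev (2009) treat heavy tails when $p=1$. Han *et al.* (2020) find minimax rates for $I$ over Lipschitz balls of order at most 2. There smoothness is absolute rather than relative to $f$, and the classes are not comparable with ours.

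On the classes of Berrett, Samworth and Yuan we lower the requirement $\beta>p/2$ to $\beta>p/4$. We also obtain efficiency, in every dimension, for some nowhere differentiable densities, and for densities with poles or jumps on the faces of an unknown axis-parallel box. For all multivariate normal and Student's $t$ densities, the Cauchy included, our remainder is at most $n^{-4/5+o(1)}$. The same bound holds for the densities in Hall and Morton's Theorem 2.1.

Several of our tools are borrowed. Alternating sums over anisotropic grids are due to Smolyak (1963) and Griebel *et al.* (1992). Harmonic numbers are a familiar substitute for logarithms of counts; see Grassberger (2003) and Mesner (2025). Our moment condition is modelled on one in Berrett and Samworth (2023). Seeking the simplest fit that satisfies multiscale constraints follows Nemirovski (2000) and Davies and Kovac (2001). The lower bounds adapt the random perturbations of Birgé and Massart (1995), and the moment matching of Lepski *et al.* (1999) and Han *et al.* (2020).

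Section 2 treats an explicit efficient estimator. Section 3 refines it and proves (1.1).

## 2. Combinations of histograms

### 2.1 *Summary*

Subsection 2.2 states the regularity conditions and gives examples. Subsection 2.3 defines the estimator and bounds its remainder. Proofs are in Subsection 2.4.

We write $P$ for the law of $X$ and $\|\cdot\|_2$ for root mean square, and take $n$ to be large. The symbol $\lesssim$ and the constants $c,C$ depend only on $p$, the parameters of the class, and any auxiliary exponent $\kappa$ or $\delta$.

### 2.2 *Regularity conditions*

For $S\subseteq\{1,\dots,p\}$ and $u\in\mathbb R^p$, let $\Delta_u^S$ be the composition over $j\in S$ of the operators $g\mapsto g(\cdot+u_je_j)-g$. Fix $0<s\le1$, $0<\gamma<1$, $0<\epsilon<1$ and $A>0$.

Let $w_1,\dots,w_p$ be 1-Lipschitz functions on $\mathbb R$ with $0\le w_j(y)\le1+|y|$, and let $\rho:\mathbb R^p\to[0,1]$ be measurable. Put
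$$r_j(x)=\rho(x)w_j(x_j),\qquad B(x)=\prod_j[x_j-r_j(x),\,x_j+r_j(x)],\qquad m(x)=f(x)\prod_jr_j(x).$$
We say that $f\in\mathcal F(s,\gamma)$ if, for some such $w_j$ and $\rho$, and all $x$ and $S$,
$$|\Delta_u^Sf(x)|\le f(x)\prod_{j\in S}\{|u_j|/r_j(x)\}^s\quad\text{when }0<|u_j|\le r_j(x)\text{ for }j\in S,\tag{2.1}$$
$$\rho(y)\le2\rho(x)\quad\text{for }y\in B(x),\tag{2.2}$$
$$E\{m(X)^{-\gamma}+f(X)^\epsilon+\|X\|^\epsilon\}\le A.\tag{2.3}$$
The functions $w_j$ and $\rho$ are unknown to the statistician. Since $f(x)\ge m(x)(1+\|x\|)^{-p}$, condition (2.3) bounds $E\log^2f(X)$. Hence $\|\bar I-I\|_2\lesssim n^{-1/2}$.

In the examples below, note that an extra constant factor in (2.1) can be removed by shrinking $\rho$.

*Example 1: regularly varying and exponential tails.* For $f\propto(1+\|x\|^2)^{-\alpha/2}$ with $\alpha>p$, differentiation gives (2.1) with $s=1$, $w_j(y)=1+|y|$ and constant $\rho$. Every $\gamma<1$ is allowed, because
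$$E\,m(X)^{-\gamma}\lesssim\int\prod_j(1+|x_j|)^{-\gamma-(1-\gamma)\alpha/p}\,dx<\infty.$$
The same choices cover Hall and Morton's condition (2.3) for all $\alpha>1$, where their histogram needs $\alpha>3$. Nonsingular normal densities, and those in their Theorem 2.1, also allow $s=1$ and every $\gamma<1$. For these take $w_j=1$ and $\rho=c(1+\|x\|)^{-b}$ with $b$ large.

*Example 2: Hall and Morton's Theorem 2.2.* Hölder's inequality shows that
$$E\|X\|^\alpha<\infty\ \text{ implies }\ \int f^{1-\gamma}<\infty\quad\text{for }0<\gamma<\alpha/(\alpha+p).\tag{2.4}$$
In their notation, their condition (2.13) forces $h=o(n^{-1/4})$ and $x_{2n}-x_{1n}=o(n^{1/4})$, and hence $P(|X|>n^{1/4})=o(n^{-1/2})$. So all moments of order below 2 are finite. As $\log f$ is Lipschitz, we may take $w_1=1$, constant $\rho$, $s=1$ and any $\gamma<2/3$.

*Example 3: isotropic smoothness.* Let $g$ have bounded Hölder norm of order $\beta\le p$ on a unit cube, and put $i=\lceil\beta\rceil-1$. If $|S|\le i$ then $|\Delta_u^Sg|\lesssim\prod_S|u_j|$. Otherwise
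$$|\Delta^S_ug|\lesssim|u_{j_1}|\cdots|u_{j_i}|\,|u_{j_{i+1}}|^{\beta-i}$$
for any distinct indices in $S$. Taking the geometric mean of these bounds gives $|\Delta^S_ug|\lesssim\prod_S|u_j|^{\beta/p}$.

In the classes of Berrett, Samworth and Yuan (2019), $f$ is bounded and has a moment of order $\alpha$. Its local Hölder norm divided by $f(x)$, and the reciprocal radius of the neighbourhood involved, grow more slowly than any power of $1/f(x)$. We may therefore take $s=\min(1,\beta/p)$, $w_j=1$ and $\rho=cf^\eta$, with $\eta>0$ arbitrarily small. By (2.4), every $\gamma<\alpha/(\alpha+p)$ is allowed. Thus $s>1/4$ and $\gamma>1/2$ are available when $\beta>p/4$ and $\alpha>p$.

*Example 4: jumps, poles and rough dependence.* Let $f(x)=g(x)\prod_j\psi_j(x_j)$, where the $\psi_j$ are beta or gamma densities with arbitrary shapes, locations and scales. Suppose $g$ lies between positive constants and $|\Delta_u^Sg|\le C\prod_S|u_j|^s$ for all $S$. Take $\rho$ constant, and let $w_j$ be the smaller of 1 and the distance to $\{\psi_j=0\}$. The product rule for differences gives (2.1), and direct integration gives (2.3) for every $\gamma<1$. For instance, $g$ may be a smooth positive function of $g_1(x_1),\dots,g_p(x_p)$, with each $g_j$ bounded and merely Hölder of order $s$.

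### 2.3 *An explicit estimator*

Divide the line into the *base intervals* $[0,1)$, $[2^i,2^{i+1})$ for $i\ge0$, and their reflections. The base interval containing $y$ has length between $(1+|y|)/3$ and $1+|y|$. Put
$$J=\lceil(\log\log n)^2\rceil,\qquad K=\lceil\log n/\log\log n\rceil,\qquad L=JK.$$
For a *level* $l\in\{0,\dots,L\}^p$, let $G_l$ be the product grid obtained by cutting each base interval on the $j$th axis into $2^{l_j}$ equal parts. Write $N_R$ for the number of observations in $R$, and $N_l(x)$ for the number in the cell of $G_l$ containing $x$.

The ordinary histogram estimator on the coarsest grid is
$$Z_0=n^{-1}\sum_{R\in G_0}N_R\log\{N_R/(n\operatorname{vol}R)\}.$$
We add one correction for each $l\ne0$. Let $D=\{j:l_j\ge1\}$ and $e_S=\sum_{j\in S}e_j$. Call the cells of $G_{l-e_D}$ the *parents* at level $l$. For each parent $R$ define
$$T_R=\sum_{i:X_i\in R}\ \sum_{S\subseteq D}(-1)^{|S|}H\{N_{l-e_S}(X_i)-1,\,2^{-|S|}\},\qquad H(i,z)=\sum_{j=1}^i\frac{1-(1-z)^j}{j}.$$
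Dependence on $l$ is suppressed, and sums over $R$ run over the parents at the level in question. Our first estimator keeps the parents holding more than $k$ observations:
$$\hat I_k=Z_0+n^{-1}\sum_{l\ne0}\sum_RT_R\,1(N_R>k).$$
Its computation takes $n$ times a power of $\log n$ operations.

**Theorem 2.1.** *Assume (2.1) and (2.3), and put $\kappa=\min(2s,\gamma)$. For $1\le k\le n$,*
$$\|\hat I_k-\bar I\|_2\le C(\log n)^{p+1}\{(nk)^{-1/2}+(k/n)^\kappa\}.$$
*In particular, if $s>1/4$, $\gamma>1/2$ and $k=\lceil(\log n)^{2p+3}\rceil$, then $nE(\hat I_k-\bar I)^2\to0$ uniformly over $\mathcal F(s,\gamma)$, and $n^{1/2}(\hat I_k-I)$ is asymptotically $N\{0,\operatorname{var}\log f(X)\}$.*

### 2.4 *Proofs*

Let $f_l$ be the average of $f$ over the cells of $G_l$. For $l\neq0$ put
$$\lambda_l=\sum_{S\subseteq D}(-1)^{|S|}\log f_{l-e_S},\qquad\Lambda_R=\sum_{i:X_i\in R}\lambda_l(X_i).$$
Telescoping in each coordinate gives, $P$-almost everywhere,
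$$\log f_0+\sum_{l\ne0}\lambda_l=\log f_*,\qquad f_*=f_{(L,\dots,L)}.\tag{2.5}$$

We use two elementary facts. First, put $d(y,\mu)=y\log(y/\mu)-y+\mu\ge0$. If $Y$ is binomial with mean $\mu$, Chernoff's bounds give
$$\Pr\{d(Y,\mu)>y\}\le2e^{-y}.\tag{2.6}$$
Second, one multinomial count is stochastically decreasing in the value of another. So for disjoint cells and nondecreasing functions $g_R\ge0$,
$$E\Big\{\sum g_R(N_R)\Big\}^2\le\Big\{\sum Eg_R(N_R)\Big\}^2+\sum Eg_R(N_R)^2.\tag{2.7}$$

The following four lemmas assume only (2.1) and (2.3).

**Lemma 2.1.** *If an axis-parallel box $Q$ with sides $h_j$ contains $x$, then*
$$P\{Q\cap B(x)\}\gtrsim f(x)\prod_j\min\{h_j,r_j(x)\}.$$

*Proof.* Since $f(x+u)=\sum_S\Delta_u^Sf(x)$, we have
$$|f(x+u)-f(x)|\le f(x)\{(1+\eta^s)^p-1\}\quad\text{if all }|u_j|\le\eta r_j(x),\ \eta\le1.\tag{2.8}$$
Choose $\eta$ so that the factor in braces is at most $1/2$, and integrate. ∎

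**Lemma 2.2.** $\ \|Z_0+n^{-1}\sum_{l\ne0}\sum_R\Lambda_R-\bar I\|_2\lesssim n^{-\gamma}$.

*Proof.* By (2.5), the quantity inside the norm equals
$$n^{-1}\sum_{R\in G_0}d(N_R,\mu_R)+n^{-1}\sum_i\log(f_*/f)(X_i),\qquad\mu_R=nP(R).$$
Lemma 2.1 gives $P(R)\gtrsim m(x)$ for $x\in R\in G_0$. Hence $\sum\mu_R^{1-\gamma}\lesssim n^{1-\gamma}$.

If $\mu_R\ge1$ then $\|d(N_R,\mu_R)\|_2\lesssim1\le\mu_R^{1-\gamma}$, by (2.6). If $0<\mu_R<1$ then
$$d(N_R,\mu_R)\le N_R^2+N_R\log(1/\mu_R)+\mu_R,$$
and the right side has first and second moments $\lesssim\mu_R^{1-\gamma}$. Minkowski's inequality and (2.7) now bound the first term by $Cn^{-\gamma}$.

For the second term put $v(x)=\prod_j\{r_j(x)/(1+|x_j|)\}\le1$. Since $v^{-1}\le\max(f,1+\|x\|,m^{-1})^{p+2}$, we have $Ev(X)^{-c}\le C$. Lemma 2.1 gives $f_*\gtrsim fv$, while $E(f_*/f)(X)\le1$. Therefore $E\log^4(f_*/f)(X)\le C$.

The sides of the finest cell containing $x$ are at most $2^{-L}r_j(x)/v(x)$. So by (2.8), $|\log(f_*/f)|\lesssim2^{-sL/2}$ wherever $v\ge2^{-L/2}$. On the remaining set apply the Cauchy–Schwarz and Markov inequalities. This gives $\|\log(f_*/f)(X)\|_2\lesssim2^{-cL}\lesssim n^{-1}$. ∎

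Now fix $l\ne0$ and a parent $R$ with sides $h_j$ and $P(R)>0$. Its *children*, the cells of $G_l$ inside it, are indexed by $b\in\{-1,1\}^D$. Let $\pi_b$ be their conditional probabilities given $R$. For $x\in R$, let $q(x)$ be the conditional probability of the child containing $x$, and put
$$t(x)=\prod_{j=1}^p\min\{1,h_j/r_j(x)\}.$$

Let $F\subseteq D$, and let $\omega$ be a nonnegative vector indexed by $\{-1,1\}^F$ with sum at most 1. Write $M_S\omega$ for its average over the coordinates in $S$, and define
$$\Phi_\phi(\omega)=\sum_{S\subseteq F}(-1)^{|S|}\sum_b\phi\{(M_S\omega)_b\},\qquad
\Psi(\omega)=\sum_{b:\,\omega_b>0}\omega_b\Big\{\sum_{S\subseteq F}(-1)^{|S|}\log(M_S\omega)_b\Big\}^2.$$
For $0<\kappa<1$, call $\phi$ *admissible* if $\phi(0)=0$, $\phi$ is smooth on $(0,1]$, and $|\phi^{(i)}(z)|\le z^{1-\kappa-i}$ for $0\le i\le2p$. Put
$$\Gamma_\kappa(\omega)=\Psi(\omega)+\sup_{\phi\text{ admissible}}|\Phi_\phi(\omega)|,\qquad\Gamma_\kappa(R)=\Gamma_\kappa(\pi).$$
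Given $X\in R$, the first two moments of $\lambda_l(X)$ are $\Phi_{z\log z}(\pi)$ and $\Psi(\pi)$. A constant multiple of $z\log z$ is admissible, so
$$|E(\lambda_l\mid R)|+E(\lambda_l^2\mid R)\lesssim\Gamma_\kappa(R)\lesssim1.\tag{2.9}$$

The next lemma says that $\Gamma_\kappa$ is of second order in every coordinate at once. This holds even for long thin cells on which $f$ is far from constant.

**Lemma 2.3.** *For $0<\kappa<1$,*
$$P(R)\Gamma_\kappa(R)\lesssim\int_Rf\,q^{-\kappa}t^{2s}.\tag{2.10}$$
*If also $\kappa\le\min(2s,\gamma)$, then at each level*
$$\sum_RP(R)^{1-\kappa}\Gamma_\kappa(R)\lesssim1.\tag{2.11}$$

*Proof.* Lemma 2.1 gives $P(R)q\gtrsim mt$, so (2.11) follows from (2.10) and (2.3).

To prove (2.10), let $\underline w_j$ be the infimum of $w_j$ over the $j$th side of $R$, and put
$$\theta_j(x)=[h_j/\max\{h_j,\rho(x)\underline w_j\}]^s,\qquad\theta_S=\prod_{j\in S}\theta_j.$$
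Each $\theta_j$ is a nonincreasing function of $\rho$, with values in $(0,1]$. The Lipschitz property gives $r_j\le\rho\underline w_j+h_j$ on $R$, so $\theta_j\le\{2\min(1,h_j/r_j)\}^s$. For $j\notin D$ we have $h_j\ge r_j/3$. Hence $\theta_D\lesssim t^s$.

(i) *A bound on differences.* Let $S\subseteq D$, and suppose that the vertices $z=x+\sum_{j\in S'}h_je_j/2$, for $S'\subseteq S$, all lie in $R$. We claim that
$$|\Delta^S_{h/2}f(x)|\le\sum_zf(z)\theta_S(z).\tag{2.12}$$
This is trivial for empty $S$. Otherwise let $z^*$ be a vertex at which $\rho$ is largest. If $\theta_j(z^*)<1$ for all $j\in S$, apply (2.1) at $z^*$ with $u_j=\pm h_j/2$. If $\theta_j(z^*)=1$ for some $j\in S$, then $\theta_j=1$ at every vertex. In that case write $\Delta^S$ as a difference of two values of $\Delta^{S\setminus\{j\}}$, and use induction.

(ii) *The induction hypothesis.* Let $F\subseteq D$, and let $Q$ be obtained by halving $R$ in some of the directions in $D\setminus F$. Halving $Q$ in all the directions in $F$ produces $2^{|F|}$ pieces. Let $\omega^Q$ list their probabilities, divided by $P(R)$. We prove by induction on $|F|$ that, uniformly in $0<\eta\le1$,
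$$\Gamma_\kappa(\eta\omega^Q)\lesssim\Omega_F(Q):=P(R)^{-1}\int_Qf\,q^{-\kappa}\theta_F^2.\tag{2.13}$$
Taking $F=D$, $Q=R$ and $\eta=1$ then gives (2.10).

We may assume that $U=P(Q)/P(R)>0$. Then $q\le U$ on $Q$, and
$$U^{1-\kappa}\le\Omega_\emptyset(Q)\le2^pU^{1-\kappa}.$$
This settles the case $F=\emptyset$. For nonempty $F$, write $\omega=\eta\omega^Q$ and $c_0=2^{-p-1}$, and let $E_Q$ denote expectation given $X\in Q$.

(iii) *The case where $E_Q\theta_j\ge c_0$ for some $j\in F$.* Let $\omega^\pm$ be the two halves of $\omega$ in direction $j$. Separating the sets $S$ according to whether they contain $j$ gives
$$\Gamma_\kappa(\omega)\le2\Gamma_\kappa(\omega^+)+2\Gamma_\kappa(\omega^-)+4\Gamma_\kappa\{(\omega^++\omega^-)/2\}\lesssim\Omega_{F'}(Q),\qquad F'=F\setminus\{j\}.$$
The last step applies the induction hypothesis to the two halves of $Q$ and to $Q$ itself.

Let $V=\{x\in Q:\theta_j(x)\ge c_0/2\}$, so that $P(V)\ge c_0P(Q)/2$. Put $g=\inf_V\theta_{F'}^2$. Monotonicity in $\rho$ gives $\theta_{F'}^2\le g$ on $Q\setminus V$. Thus $Q\setminus V$ contributes at most $2^pgU^{1-\kappa}$ to $\Omega_{F'}(Q)$, whereas $V$ contributes at least $c_0gU^{1-\kappa}/2$. On $V$ we have $\theta_{F'}\le2\theta_F/c_0$. Therefore $\Omega_{F'}(Q)\lesssim\Omega_F(Q)$.

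(iv) *The case where $E_Q\theta_j<c_0$ for all $j\in F$.* With $b^S=\prod_{j\in S}b_j$, expand
$$\omega_b=\eta U2^{-|F|}\Big(1+\sum_{\emptyset\ne S\subseteq F}a_Sb^S\Big).$$
Here $P(Q)a_S$ is the integral of $\Delta^S_{h/2}f$ over the part of $Q$ lying in the lower half in every direction of $S$. So (2.12) gives $|a_S|\le E_Q\theta_S$, and hence $\sum|a_S|\le1/2$.

For $y\in[-1,1]^F$, let $\Theta(y)$ be the value of $\Phi_\phi$, with $\phi$ admissible, or of $\Psi$, when each $a_S$ is replaced by $a_Sy^S$. Changing the sign of $y_j$ only reflects the vector, so $\Theta$ is even in $y_j$. At $y_j=0$ the terms for $S$ and $S\cup\{j\}$ cancel, so $\Theta$ vanishes there. Taylor's formula in each variable yields
$$\Theta(1,\dots,1)=\int_{[0,1]^F}\prod_{j\in F}(1-y_j)\,\Big(\prod_{j\in F}\partial_j^2\Big)\Theta(y)\,dy.$$

All entries of the vectors involved lie between $1/2$ and $3/2$ times $\eta U2^{-|F|}$. So, as a function of the variables $a_Sy^S$, $\Theta$ has derivatives $O(U^{1-\kappa})$ up to order $2p$. Each $y^S$ is of degree at most one in $y_j$. The chain rule therefore bounds the integrand by a bounded number of terms $CU^{1-\kappa}\prod_i|a_{S_i}|$, in which every $j\in F$ lies in at least two of the sets $S_i$.

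Chebyshev's inequality for similarly ordered functions gives
$$\prod_i|a_{S_i}|\le\prod_iE_Q\theta_{S_i}\le E_Q\prod_i\theta_{S_i}\le E_Q\theta_F^2.$$
Since $U^{1-\kappa}E_Q\theta_F^2\le\Omega_F(Q)$, this proves (2.13). ∎

**Lemma 2.4.** *Let $0<\kappa<1$. Conditional on $N_R=N\ge1$,*
$$E\exp(c|T_R-\Lambda_R|)\le C,\qquad|E(T_R-\Lambda_R)|\lesssim\min\{1,N^{1-\kappa}\Gamma_\kappa(R)\}.$$

*Proof.* We have
$$H(i,z)=\int_0^z\frac{1-(1-y)^i}{y}\,dy=H(i,1)+\log z+g_i(z),\qquad g_i(z)=\int_z^1\frac{(1-y)^i}{y}\,dy.\tag{2.14}$$
Here $0\le g_i(z)\le\{(i+1)z\}^{-1}$. Also $H(i,1)$ is $\log(i+1)$ plus Euler's constant, with error $O\{(i+1)^{-1}\}$. Since $\sum_{S\subseteq D}(-1)^{|S|}=0$, it follows that
$$T_R-\Lambda_R=\sum_{S\subseteq D}(-1)^{|S|}\sum_{Q\in G_{l-e_S},\,Q\subseteq R}d\{N_Q,NP(Q)/P(R)\}+O(1).$$
The first assertion now follows from (2.6).

If $Y$ is binomial $(i,\alpha)$, the first integral in (2.14) shows that $EH(Y,z)=H(i,\alpha z)$. Hence $ET_R=N\Phi_{zH(N-1,z)}(\pi)$. Linear functions contribute nothing to $\Phi$, so
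$$E(T_R-\Lambda_R)=N\Phi_{zg(z)}(\pi),\qquad g=g_{N-1}.$$

For $1\le i\le2p$, Leibniz's rule expresses $z^ig^{(i)}(z)$ as a linear combination, with bounded coefficients, of $\Pr(Y=j)$ for $j<i$, where $Y$ is binomial $(N-1,z)$. Moreover
$$\Pr(Y=j)\le(j+1)E(Y+1)^{-1}\le(j+1)\min\{1,(Nz)^{-1}\}.$$
Thus $|z^ig^{(i)}(z)|\lesssim(Nz)^{-\kappa}$. Integrating the bound for $i=1$ extends this to $i=0$. So $cN^\kappa zg(z)$ is admissible. Together with the first assertion, this proves the second. ∎

*Proof of Theorem 2.1.* Fix $l\ne0$ and put $Y_R=T_R1(N_R>k)-\Lambda_R$. Given the parent counts, these variables are independent. Let
$$g_R(N)=\min\{k,\ k^\kappa N^{1-\kappa}\Gamma_\kappa(R)\}.$$
Using Lemma 2.4 when $N_R>k$, and (2.9) otherwise, we obtain
$$|E(Y_R\mid N_R)|\lesssim g_R(N_R),\qquad\operatorname{var}(Y_R\mid N_R)\lesssim1(N_R>k)+g_R(N_R).$$
Jensen's inequality and (2.11) give $\sum Eg_R(N_R)\lesssim k^\kappa n^{1-\kappa}$. Also $g_R\le k\le k^\kappa n^{1-\kappa}$, and at most $n/k$ parents have $N_R>k$. By (2.7),
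$$E\Big(\sum_RY_R\Big)^2\lesssim n/k+(k^\kappa n^{1-\kappa})^2.$$
Take square roots, sum over the $O\{(\log n)^{p+1}\}$ levels, and apply Lemma 2.2. ∎

## 3. The optimal remainder

### 3.1 *Methodology*

A single threshold $k$ forces a compromise. A small value admits unnecessary noise where $f$ is regular, and a large value discards signal where it is not. We now let the data make this decision locally, by examining sums of the $T_R$ over rectangles of many shapes.

Fix $l\ne0$ and write $l^-=l-e_D$. A *shape* is a vector $\sigma$ with $\sigma_j=\min(l_j^-,i_jK)$ for some $i_j\in\{0,\dots,J\}$. A *block* is a cell of $G_\sigma$ for some shape $\sigma$. Every parent is a block, and every block $Q$ is a union of parents, whose number we denote by $\#Q$.

The *weight* of a finite family $\mathcal A$ of blocks is $W(\mathcal A)=\sum_{Q\in\mathcal A}(\#Q)^{1/2}$. For a finitely supported array $z=(z_R)$, indexed by parents, define
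$$\|z\|_*=\max_Q\,(\#Q)^{-1/2}\Big|\sum_{R\subseteq Q}z_R\Big|,\qquad
\Xi(z)=\min_{\mathcal A}\Big\{W(\mathcal A)+\sum_{R\text{ not covered by }\mathcal A}|z_R|\Big\}.$$
Let $\hat z$ minimize $\Xi$ among arrays that vanish on empty parents and satisfy
$$\|T-z\|_*\le\tau:=(\log n)^3.$$
This set is nonempty and compact, and $\Xi$ is continuous. Ties are broken by any fixed rule. Doing this at every level, put
$$\hat I=Z_0+n^{-1}\sum_{l\ne0}\sum_R\hat z_R.$$

**Theorem 3.1.** *Let $p\ge1$, $0<s\le1$, $0<\gamma<1$ and $a=\min\{\gamma,\,2s,\,4s/(4s+1)\}$. Then*
$$\sup_{f\in\mathcal F(s,\gamma)}\|\hat I-\bar I\|_2\le n^{-a+o(1)}.$$

**Theorem 3.2.** *For the same range of parameters, suppose that $A$ exceeds a constant depending only on $p,s,\gamma,\epsilon$. For each $\delta>0$ and all large $n$, every estimator $\tilde I$ satisfies*
$$\sup_{f\in\mathcal F(s,\gamma)}E|\tilde I-\bar I|\ge c\,\{n^{-4s/(4s+1)}+n^{-\gamma-\delta}\}.$$

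The exponents agree when $s\ge1/4$, which proves (1.1). They also agree when $\gamma\le2s$. Since $\|\bar I-I\|_2\lesssim n^{-1/2}$, Theorem 3.2 rules out uniform root-$n$ consistency when $s<1/4$ or $\gamma<1/2$. At $s=1/4$ it rules out a remainder that is uniformly $o(n^{-1/2})$.

Under the hypotheses of Hall and Morton's Theorem 2.2, Example 2 gives $\|\hat I-\bar I\|_2\le n^{-2/3+o(1)}$. Under those of their Theorem 2.1, Example 1 gives the bound $n^{-4/5+o(1)}$.

We do not determine the factor $n^{o(1)}$, nor whether efficiency is possible at $\gamma=1/2$. When $s<1/4$ and $\gamma>2s$, our upper and lower exponents differ. The results are asymptotic for fixed $p$, and we claim a fast algorithm only for $\hat I_k$.

### 3.2 *Proofs*

Blocks of different shapes overlap without being nested. The following lemma controls the overlaps.

**Lemma 3.1.** *For every finitely supported array $z$,*
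$$\Big|\sum_Rz_R\Big|\le\big\{1+2^{(J+1)^p}\|z\|_*\big\}\,\Xi(z).$$

*Proof.* Let $\mathcal A$ attain $\Xi(z)$. For every block $V$,
$$\sum_{Q\in\mathcal A,\,Q\subseteq V}(\#Q)^{1/2}\le(\#V)^{1/2},\tag{3.1}$$
since otherwise replacing those members by $V$ would reduce the objective.

Let $A_\sigma$ be the union of the members of $\mathcal A$ with shape $\sigma$. Take a block $Q'$ of shape $\sigma'$, and let $V$ be the block of shape $\min(\sigma,\sigma')$ containing it. Any block $Q$ of shape $\sigma$ that meets $Q'$ lies in $V$. The intersection is then a block of shape $\max(\sigma,\sigma')$, and
$$\#(Q\cap Q')=\#Q\,\#Q'/\#V.$$
By (3.1), $Q'\cap A_\sigma$ is a disjoint union of blocks of total weight at most $(\#Q')^{1/2}$.

By induction, any intersection of the sets $A_\sigma$ is a disjoint union of blocks of total weight at most $W(\mathcal A)$. There are at most $(J+1)^p$ shapes. Inclusion and exclusion therefore bounds the absolute value of the sum of $z_R$ over covered parents by $2^{(J+1)^p}\|z\|_*W(\mathcal A)$. The uncovered parents contribute at most $\Xi(z)$. ∎

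*Proof of Theorem 3.1*

Fix $l\ne0$ and $0<\delta<1/2$, and write $\Gamma_R=\Gamma_\delta(R)$. All bounds below are uniform in $l$. The quantities $2^{(J+1)^p}$, $2^{pK}$, $\tau$ and $L^p$ are all $n^{o(1)}$.

(i) *A deterministic family of blocks.* Call $x$ *active* if $n\,m(x)\,t(x)^{2s+1/2}>1$. For active $x$, let $Q(x)$ be the smallest block containing $x$ whose $j$th side is at least $r_j(x)/3$ for every $j$. It exists because the cell of $G_0$ containing $x$ qualifies, and each side can be chosen separately.

The $j$th side of $Q(x)$ is at most $2^K\max\{h_j,r_j(x)\}$, so $\#Q(x)\le2^{pK}/t(x)$. Since $x$ is active, and in particular $nm(x)>1$,
$$t(x)^{-1/2}\le\{nm(x)\}^{1/(4s+1)}\le\{nm(x)\}^{1-a}.$$
By (2.2), (2.8) and the Lipschitz property of the $w_j$, we have $m\lesssim m(x)$ on $B(x)$. Lemma 2.1 then gives $\int_{Q(x)}fm^{-a}\gtrsim m(x)^{1-a}$. Hence
$$\{\#Q(x)\}^{1/2}\lesssim2^{pK/2}n^{1-a}\int_{Q(x)}fm^{-a}.$$
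Let $\mathcal A_0$ consist of the distinct blocks $Q(x)$. Blocks of one shape are disjoint, so $\mathcal A_0$ is finite and $W(\mathcal A_0)\lesssim n^{1-a+\delta}$.

Write $\sum'$ for summation over parents not covered by $\mathcal A_0$. These contain no active point, so on them
$$t^{2s}\le\min\{1,(nm)^{-4s/(4s+1)}\}\le(nm)^{-a}.$$
Apply (2.10), and split the integral according to whether $q\ge n^{-2}$. This gives
$$\sum\nolimits'nP(R)\Gamma_R\lesssim n^{1+2\delta}E\{nm(X)\}^{-a}+n^{1-2(1-\delta)}\lesssim n^{1-a+2\delta}.$$
Define
$$Y=W(\mathcal A_0)+\sum\nolimits'\min(1,N_R\Gamma_R)+\sum_R\min\{1,N_R^{1-a}\Gamma_a(R)\}.$$
The preceding bounds, together with Jensen's inequality, (2.11) and (2.7), yield
$$\|Y\|_2\lesssim n^{1-a+2\delta}.\tag{3.2}$$

(ii) *A comparison array.* Condition on the parent counts, and write $E'$ for the conditional expectation. Put $b_R=E'(T_R-\Lambda_R)$. Call $R$ *strong* if $N_R\Gamma_R>1$, and *weak* otherwise. Define
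$$z_R=\Lambda_R+b_R\quad(R\text{ strong}),\qquad z_R=E'\Lambda_R+b_R\quad(R\text{ weak}).$$
This array vanishes on empty parents, and Lemma 2.4 gives $\sum|b_R|\lesssim Y$.

To bound $\Xi(z)$, use $\mathcal A_0$ together with the uncovered strong parents, each of which has weight 1. On the remaining parents, $|z_R|\le|b_R|+CN_R\Gamma_R$ by (2.9). Thus
$$\Xi(z)\lesssim Y.\tag{3.3}$$

The conditional variance of $\sum(z_R-\Lambda_R)$ is at most $C\sum\min(1,N_R\Gamma_R)$. Since $\mathcal A_0$ covers at most $W(\mathcal A_0)^2$ parents,
$$E'\Big\{\sum_R(z_R-\Lambda_R)\Big\}^2\lesssim Y^2+Y.\tag{3.4}$$

(iii) *The comparison array satisfies the constraint.* The variables $T_R-z_R$ are conditionally independent and centred. We claim that
$$E'\exp(c|T_R-z_R|/\log n)\le C.\tag{3.5}$$
For strong $R$ this follows from Lemma 2.4.

For weak $R$, note that $|\lambda_l|\le2^p\log(2^p/q)$ and $P(q<y\mid R)\le2^py$. So $\lambda_l$ has uniformly exponential tails given $R$. Put $\beta=1/(C_1\log n)$ with $C_1$ large. Splitting at $|\lambda_l|=1/\beta$ and using (2.9), we get
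$$E(e^{\pm\beta\lambda_l}\mid R)\le1+|E(\lambda_l\mid R)|+E(\lambda_l^2e^{\beta|\lambda_l|}\mid R)\le1+C(\Gamma_R+n^{-1}).$$
Since $N_R\Gamma_R\le1$, it follows that $E'e^{\beta|\Lambda_R|}\le C$. Lemma 2.4 and the Cauchy–Schwarz inequality now give (3.5).

By Bernstein's inequality for subexponential variables, each block $Q$ satisfies
$$\Pr\Big\{\Big|\sum_{R\subseteq Q}(T_R-z_R)\Big|>\tau(\#Q)^{1/2}\Big\}\le2\exp\{-c(\log n)^2\},$$
conditionally on the counts. At most $n(J+1)^p$ blocks contain observations. So the event $\mathcal E=\{\|T-z\|_*\le\tau\}$ fails with probability smaller than any power of $1/n$.

(iv) *Conclusion.* On $\mathcal E$ we have $\Xi(\hat z)\le\Xi(z)$ and $\|\hat z-z\|_*\le2\tau$. Taking the union of two minimizing families shows that $\Xi(\hat z-z)\le\Xi(\hat z)+\Xi(z)$. Lemma 3.1 and (3.3) therefore give
$$\Big|\sum_R(\hat z_R-z_R)\Big|\lesssim n^\delta Y\quad\text{on }\mathcal E.$$
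In all cases $|\sum(\hat z_R-\Lambda_R)|\le n\tau+\sum|T_R-\Lambda_R|$, whose fourth moment is $O\{(n\tau)^4\}$. So the complement of $\mathcal E$ contributes negligibly.

Combining these facts with (3.2) and (3.4),
$$\Big\|\sum_R(\hat z_R-\Lambda_R)\Big\|_2\lesssim n^{1-a+3\delta}.$$
Sum over levels and apply Lemma 2.2. Since $\delta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.2*

(i) *The densities.* Let $\psi(y)=\frac14\min(1,y^{-2})$ and $f^0(x)=\prod_j\psi(x_j)$. Take a smooth $\chi\not\equiv0$, supported in $(0,1)$, with $|\chi|\le1/2$ and $\chi(1-y)=-\chi(y)$. For $\xi\in[-1,1]^M$, $M\mu\le1$ and $\eta\le1$, define the density
$$f^\xi(x)=f^0(x)+4^{-p}g(x_1)\prod_{j\ge2}\chi(x_j),\qquad g(y)=\eta\sum_{i=1}^M\xi_i\,\chi(y/\mu-i+1).$$
We may assume that $(1+\delta)\gamma<1$. We use two choices of parameters:

- (a) $M=\lceil n^{2/(4s+1)}\rceil$, $\mu=1/M$, $\eta=\mu^s$ and $w_1(y)=1+|y|$;
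- (b) $\mu=n^{-1-\delta}$, $M=\lfloor\mu^{\gamma-1}\rfloor$, $\eta=1$ and $w_1(y)=\mu+\operatorname{dist}(y,[0,M\mu])$.

In both cases $w_j(y)=1+|y|$ for $j\ge2$.

The density $f^\xi$ is a sum of two products of univariate factors. Each factor $\zeta$ in coordinate $j$ satisfies $|\zeta|\lesssim\psi$ and
$$|\zeta(y+u)-\zeta(y)|\lesssim\psi(y)\{|u|/w_j(y)\}^s\quad\text{for }|u|\le w_j(y)/2.$$
For $g$ in case (a), this holds because $\eta\min(1,|u|/\mu)\le|u|^s$. For $g$ in case (b), the difference vanishes unless $w_1(y)\le2\mu$, and is then $O(|u|/\mu)$.

Mixed differences of products factorize, and $f^0/2\le f^\xi\le3f^0/2$. So (2.1) and (2.2) hold with a small constant $\rho$. Also
$$E\,m(X)^{-\gamma}\lesssim\prod_j\int\psi^{1-\gamma}w_j^{-\gamma}\lesssim1,$$
where in case (b) we use $M\mu^{1-\gamma}\le1$. The other moments in (2.3) are bounded because $\epsilon<1$. None of these bounds depends on $n$ or $\delta$. Thus every $f^\xi$ lies in $\mathcal F(s,\gamma)$ when $A$ is large enough.

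(ii) *Reduction to testing.* Estimating $\bar I$ is equivalent to estimating
$$U=n^{-1}\sum_i\log(f^\xi/f^0)(X_i).$$
Given $\xi$, this has variance $O(M\mu\eta^2/n)$ and mean $4^{-p}\mu\sum_ie(\eta\xi_i)$, where
$$e(z)=\int_{[0,1]^p}\Big\{1+z\prod_j\chi(x_j)\Big\}\log\Big\{1+z\prod_j\chi(x_j)\Big\}dx.$$
The function $e$ is even, and the coefficients of $z^2,z^4,\dots$ in its power series are all positive.

Suppose that two priors for $\xi$ give sample laws at total variation distance at most $1/2$. Suppose also that, for some sequence $v_n>0$, $U/v_n$ converges in probability to different constants under the two priors. Then every estimator has maximal risk at least $cv_n$. Otherwise, by Markov's inequality, it would yield a test whose error probabilities sum to less than $1/2$.

(iii) *Case (a).* Compare $\xi=0$ with independent random signs, and take $v_n=4^{-p}e(\eta)\asymp n^{-4s/(4s+1)}$. Since $n\eta^2\to\infty$, the two limits of $U/v_n$ are 0 and 1.

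Let $\xi'$ be an independent copy of the signs. For a constant $c_1\le1$, the likelihood ratio has second moment
$$E\Big(1+c_1\eta^2\mu\sum_i\xi_i\xi_i'\Big)^n\le\exp(Mn^2\eta^4\mu^2/2)\le\exp(1/2).$$
The total variation distance is therefore less than $1/2$.

(iv) *Case (b).* Fix an integer $\nu$ with $\nu\delta>1$. Since $e$ is smooth and is not a polynomial, one of its finite differences of order $\nu+1$ on $[-1,1]$ is nonzero. Normalizing the positive and negative parts of that difference gives two laws on $[-1,1]$. They have the same first $\nu$ moments, but give different means to $e$.

Draw the $\xi_i$ independently from one law or the other, and take $v_n=M\mu\asymp\mu^\gamma\ge n^{-\gamma-\delta}$. Since $M\to\infty$ and $nv_n\to\infty$, $U/v_n$ has two different limits.

Each of the $M$ slabs $[(i-1)\mu,i\mu)\times[0,1]^{p-1}$ has probability $4^{-p}\mu$, whatever the value of $\xi$. The mixed joint density of $j$ observations in one slab depends only on the first $j$ moments of the prior. So the two sample laws coincide on the event that no slab holds more than $\nu$ observations. The complementary event has probability at most
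$$M(n\mu)^{\nu+1}\le n^{1-\nu\delta}\to0.$$
Step (ii) now completes the proof. ∎
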